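# The Price of Trend Preservation in Privacy-Protecting Charging Strategies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A household battery can perturb the data that a smart meter reports. Laforet, Buchmann and Böhm have asked for a charging strategy with three properties: its noise follows a generalized Irwin-Hall distribution, it makes households confusable, and it rarely changes the linear trend of the reported series. We determine how far these properties can be combined when the noise has the prescribed distribution in every time interval and confusability refers to totals over time windows.

Consider a lossless battery with a random initial level and capacity $C\ge2$, and consumption values in $[0,H]$ with $H\ge 2$, all in units of the noise amplitude. Require that households with equal window totals have confusability at least $1-\theta$. We compare the number of trend changes with that of the best clairvoyant strategy that has the same noise distribution but ignores confusability. For $C^{-2/3}\le\theta\le1$ and a fixed order of the distribution, the optimal ratio for online strategies is

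$$\Theta\Big(\frac1{\sqrt\theta}+\frac{L}{\ln(2+\sqrt\theta L)}\Big),\qquad L=\ln\min(C,H).$$

For smaller $\theta$, including $\theta=0$, the ratio is $\Omega(C^{1/3})$ even with perfect forecasts. For fixed $\theta>0$, our strategy has ratio $O(\ln C/\ln\ln C)$ as $C$ grows, whereas the original redrawing rule with a fixed number of bins has ratio $\Omega(C/\ln C)$.

## 1. INTRODUCTION

Fine-grained consumption data reveals much about the residents of a household. A battery offers protection without falsifying the meter, because it changes the energy that is actually bought. The protection depends on the *charging strategy*, the rule that decides how much to charge or discharge in each time interval.

Laforet, Buchmann and Böhm [8] study strategies whose charges follow a generalized Irwin-Hall (GIH) distribution. They address two situations.

**Scenario (Case 1).** *An observer sees the sum of many meters in one time interval. The guarantee is $(\epsilon,\delta)$-differential privacy. It rests on the distribution of each household's charge in that interval.*

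**Scenario (Case 2).** *An observer sees one feature of one household, such as its total between 6 and 10 p.m. The guarantee is confusability. It rests on the joint behavior of the charges within that window.*

As a defense against filtering, their strategy also tries to continue the current linear trend of the reported series. This part is best-effort. It also makes the charges depend on the consumption, whereas the confusability values in [8] are computed for charges that do not. This raises our question: how much trend preservation is compatible with the two guarantees?

We call a strategy *exact* if every charge has the GIH distribution, whatever the consumption. This is what Case 1 needs. For Case 2, we say that a strategy has *defect* at most $\theta$ if households with equal totals on a window have confusability at least $1-\theta$ for that total. Charges that ignore the consumption have defect zero. With $C$, $H$ and $L$ as in the abstract and the model of Section 3, our contributions are as follows.

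First, we determine for every consumption profile the smallest expected number of trend changes of an exact strategy, up to constants (Theorem 1). This is our benchmark.

Second, we show that confusability has a price. An exact strategy with defect $\theta$ exceeds the benchmark on some profiles by a factor $\Omega(\min(\theta^{-1/2},C^{1/3}))$, even if it knows the future (Theorem 2). Without forecasts, the factor is also $\Omega(L/\ln(2+\sqrt\theta L))$ (Theorem 3).

Third, we construct an online strategy that matches these bounds whenever $\theta\ge C^{-2/3}$ (Theorems 4 and 5). For fixed $\theta\in(0,1)$, it also hides differences of order $\min(\ell,C)$ in the total of each window of length $\ell$. No exact strategy hides differences of larger order.

Finally, we show that the redrawing rule of [8], with a fixed number of bins, exceeds the benchmark by a factor $\Omega(C/\ln C)$ on constant consumption (Theorem 6). We do not determine the optimal ratio for $\theta<C^{-2/3}$.

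## 2. RELATED WORK

### 2.1 Load Hiding with Batteries

The best-effort strategy of Kalogridis et al. [7] and the lazy stepping strategies of Yang et al. [11] try to keep the reported value constant. Yang et al. also study attacks that recover changes in consumption. The survey [4] covers these heuristics and the information-theoretic approaches. The motivation for trend preservation in [8] comes from Papadimitriou et al. [9], who show that independent noise can be filtered from compressible series. We know of no earlier bounds on the number of trend changes under a prescribed noise distribution or a confusability constraint.

### 2.2 Noise with a Prescribed Distribution

Keeping the previous decision as often as a prescribed distribution allows is a known device in online learning [3, 6]. Our Lemma 1 applies it to the pair of battery level and charge.

Hegazy et al. [5] design quantizers with an exact error distribution. To this end, they write a uniform distribution as a mixture of shifted and scaled Irwin-Hall distributions. Our Lemma 4 is a decomposition of this kind. It uses B-splines to obtain explicit weights and a remainder of bounded variation.

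### 2.3 Online Tracking

Yi and Zhang [12] minimize the number of updates needed to track a function within an error bound, also with linear predictions. They obtain logarithmic competitive ratios. In their problem, the distribution and the partial sums of the error are unconstrained.

The geometrically growing phases in our Theorem 3 follow the pattern of Fotakis's lower bound for online facility location [2]. The functional in our Theorem 1 is the $L^1$-Potts functional [10], applied to the increments of the consumption.

## 3. FUNDAMENTALS

### 3.1 System Model

We measure energy in units of the noise amplitude, called $a$ in [8]. The GIH distribution of order $k$ is then the distribution of a sum of $k$ independent uniform variables on $[-1/k,1/k]$. Its density $f$ is symmetric and supported on $[-1,1]$. We fix $k$. All constants in asymptotic notation depend on $k$ only.

A *profile* is a sequence $d(1),\dots,d(T)\in[0,H]$ of actual consumptions, with $T\ge 2$. It is fixed before the strategy draws its randomness. A strategy chooses an initial level $c(0)$ and charges $b(t)\in[-1,1]$. The levels $c(t)=c(t-1)+b(t)$ must stay in $[0,C]$ almost surely. The meter reports $x(t)=d(t)+b(t)$. As in [8], the battery is lossless, reports may be negative, and the initial level may be random. Throughout, $C\ge2$, $H\ge2$ and $L=\ln\min(C,H)$.

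A strategy is *online* if $c(0)$ depends only on its private randomness, and $b(t)$ only on that randomness and $d(1),\dots,d(t)$. An *offline* strategy knows the whole profile. A *window* is a set of consecutive time intervals. We write $\nabla x(t)=x(t)-x(t-1)$.

We write $\mathrm{TV}$ for total variation distance and $V(g)$ for the variation of a function $g$ on $\mathbb R$. Shifting a density $g$ by $e$ moves it by at most $|e|V(g)/2$ in $\mathrm{TV}$. Convolution with a probability distribution increases neither the variation nor the maximum of a density. Hence $V(f)\le k$ and $f\le k/2$.

### 3.2 Requirements

**Definition 1 (Exactness).** *A strategy is exact if $b(t)$ has density $f$ for every profile and every $t$.*

If $n$ households run exact strategies independently, their aggregate noise in any one interval is the $n$-fold convolution of $f$. This is the distribution on which the Case 1 analysis in [8] is based.

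**Definition 2 (Defect).** *The confusability $\sigma_W(d,d')$ is one minus the $\mathrm{TV}$ distance between the distributions of $\sum_{t\in W}x(t)$ under the profiles $d$ and $d'$. A strategy has defect at most $\theta$ if $\sigma_W(d,d')\ge1-\theta$ for every window $W$ and all profiles with $\sum_{W}d=\sum_{W}d'$.*

The quantity $\sigma_W$ is the confusability risk of [8] for the total over $W$. The case $\theta=1$ imposes no constraint.

**Definition 3 (Competitive ratio).** *A trend change occurs at $t\ge3$ if $\nabla x(t)\ne\nabla x(t-1)$. Let $N$ be the number of trend changes, and let $\mathrm{OPT}(d)$ be the infimum of $\mathbb E_dN$ over exact offline strategies. A strategy has ratio $\Gamma$ if there is a constant $\beta$ such that*

$$\mathbb E_dN\le\Gamma\cdot\mathrm{OPT}(d)+\beta\quad\text{for all }T\text{ and }d.$$

All proofs are in the appendix.

## 4. ACHIEVING EXACTNESS

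In this section, we leave confusability aside. We first build a basic procedure and then determine the benchmark.

### 4.1 Following a Target Slope

Suppose that we want the report to have slope $s(t)$. The battery must then absorb the residual $e(t)=\nabla d(t)-s(t)$. Call $t\ge2$ a *miss* if $b(t)\ne b(t-1)-e(t)$. Without a miss, $\nabla x(t)=s(t)$. Therefore

$$N\le2\cdot\#\text{misses}+\#\{t\ge3:s(t)\ne s(t-1)\}.\tag{1}$$

**Lemma 1.** *Let $g$ be a symmetric density on $[-h,h]$, and let $Q\ge h$. Let non-random residuals $e(2),e(3),\dots$ be revealed one at a time. There is an online procedure for a battery of capacity $Q$ in which every $b(t)$ has density $g$ and*

$$\Pr(\text{miss at }t)\le\frac{2h}{Q}+\frac{V(g)}2\,|e(t)|.$$

### 4.2 The Optimal Number of Trend Changes

For an interval $I\subseteq\{2,\dots,T\}$, let $\omega(I)=\min_s\sum_{t\in I}|\nabla d(t)-s|$. Define

$$\Phi(d)=\min_{\mathcal P}\sum_{I\in\mathcal P}\big(1+\omega(I)\big),\qquad\Psi(d)=\Phi(d)+\frac TC,$$

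where $\mathcal P$ ranges over the partitions of $\{2,\dots,T\}$ into intervals.

**Theorem 1.** *For every profile,*

$$\mathrm{OPT}(d)\le4k\,\Psi(d)\qquad\text{and}\qquad\Psi(d)\le10k\,\big(2\,\mathrm{OPT}(d)+1\big).$$

Thus, up to constants, an exact strategy pays once per new slope, once per unit of residual, and once per $C$ time intervals.

## 5. LIMITS IMPOSED BY CONFUSABILITY

### 5.1 Strategies with Forecasts

For a window $W$, let $\bar b$ be the mean of $b$ on $W$, and define the *spread*

$$\mathrm{sp}_W(b)=\frac1{|W|}\sum_{t\in W}\big(b(t)-\bar b\big)^2.$$

For an exact strategy, the distribution of the window total determines the expected spread. A small defect therefore transfers the behavior on constant profiles to all other profiles.

**Lemma 2.** *Consider an exact, possibly offline, strategy with defect at most $\theta$. Let $W$ have odd length, and let $\bar d$ be the constant profile with the same total on $W$ as $d$. Then*

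$$\mathbb E_d\,\mathrm{sp}_W(b)\le\theta+\Pr\nolimits_{\bar d}(x\text{ is not affine on }W).$$

**Corollary 1.** *Suppose in addition that, on every constant profile, a trend change at time $t\ge3$ has probability at most $\rho$. Then, on every profile,*

$$\mathbb E\big(\nabla x(t)-\nabla d(t)\big)^2\le6(\theta+\rho).$$

In other words, if both $\theta$ and $\rho$ are small, an observer can estimate the jump in actual consumption accurately by subtracting two consecutive reports. The next theorem turns this loss of freedom into a count of trend changes.

**Theorem 2.** *Consider an exact, possibly offline, strategy with defect at most $\theta$. Let $T$ be a multiple of three. For $0\le\eta\le1/2$, let $\rho_\eta=\mathbb EN/T$ on the profile that repeats $(1+\eta,\,1-2\eta,\,1+\eta)$. Then*

$$2\eta^2(1-3\rho_\eta)\le\theta+3\rho_0.$$

*Consequently, its ratio is $\Omega\big(\min(\theta^{-1/2},C^{1/3})\big)$.*

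**Example 1.** *An exact strategy with defect zero changes its trend once per 1200 intervals on the constant profile. Now add a ripple with $\eta=0.05$. On average, the strategy must change its trend at least once per six intervals, however large its battery is.*

### 5.2 Strategies without Forecasts

An online strategy must also learn the slope of the profile. A small defect makes this harder, because the battery can absorb less of the error.

**Theorem 3.** *Every exact online strategy with defect at most $\theta\in[0,1]$ has ratio $\Omega\big(L/\ln(2+\sqrt\theta L)\big)$.*

## 6. CHARGING STRATEGY

Lemma 2 suggests that only a part of the noise, of amplitude about $\sqrt\theta$, may react to the profile. We therefore divide the battery into layers. A small layer follows the target slope. A smoothing layer ensures that the small layer affects the distributions of window totals only to second order. A further layer completes the GIH distribution.

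We need two ingredients. The first chooses the target slope.

**Lemma 3.** *For every integer $K\ge2$, there is a deterministic online rule for $s(t)$ that changes its value at most $2(4+L/\ln K)\,\Psi(d)$ times and satisfies*

$$\sum_t|\nabla d(t)-s(t)|\le2(3+2K)\,\Psi(d).$$

The second provides room for the smoothing layer, even if $f$ is uniform.

**Lemma 4.** *Let $J\ge3$ be an integer, and put $p_j=2^{2-j}$, $h_j=2^{-j}/k$ and $p_*=2^{2-J}$. Then*

$$f=\sum_{j=3}^Jp_jf_j+p_*g_*.$$

*Here $f_j$ is the density of a sum of six independent variables: five uniform variables on $[-h_j,h_j]$ and a symmetric variable $Y_j$ with $|Y_j|\le1-5h_j$. The remainder $g_*$ is a symmetric density on $[-1,1]$ with $p_*V(g_*)\le8k$.*

**Algorithm 1 (Layered Charging).** Given $\theta\in(0,1]$, set

$$r=\lfloor C\rfloor,\quad J=\lceil\log_2(8/\theta)\rceil,\quad m_j=\big\lceil5\,\theta^{-1/2}2^{-j/4}\big\rceil,\quad K=\Big\lceil\sqrt{2+\sqrt\theta L}\,\Big\rceil.$$

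1. Once, draw a *mode* from $\{3,\dots,J,*\}$ with the probabilities of Lemma 4.
2. At each $t\ge2$, compute $s(t)$ by Lemma 3 and put $e(t)=\nabla d(t)-s(t)$.
3. In mode $*$, obtain $b(t)$ from Lemma 1 with density $g_*$ and capacity $C$.
4. In mode $j$, write $h=h_j$ and $m=m_j$. Independently draw:
   - $Y$, distributed as $Y_j$;
   - $Z$, uniform on the midpoints of the $m$ equal cells of $[-h,h]$;
   - $\xi_0,\xi_1,\dots$, each a sum of two independent uniform variables on $[-h,h]$.

   For $(i-1)r<t\le ir$, charge $b(t)=b_1(t)+b_2(t)+b_3(t)$, where
   $$b_1(t)=(-1)^i(Y+Z),\qquad b_2(t)=\xi_i-\xi_{i-1}.$$
   The layer $b_3$ is an independent run of Lemma 1 with residuals $e(t)$, the uniform density on $[-h/m,h/m]$ and capacity $rh/m$.

Appendix H gives the initial levels of the layers.

**Theorem 4.** *For $0<\theta\le1$, Layered Charging respects the capacity, is online and exact, and has defect at most $\theta$. Its ratio is*

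$$O\Big(\frac1{\sqrt\theta}+\frac L{\ln(2+\sqrt\theta L)}\Big).$$

*Moreover, let the totals of $d$ and $d'$ on a window $W$ of length $\ell$ differ by $z\min(\ell,C)$, where $z>0$. Then*

$$\sigma_W(d,d')\ge1-\theta-O\big(z\ln(2+1/z)\big).$$

The scale $\min(\ell,C)$ is optimal. Every strategy satisfies $|\sum_Wb|\le\min(\ell,C)$, so the confusability is zero for $z>2$.

Theorems 2, 3 and 4 together give our main result.

**Theorem 5.** *For $C^{-2/3}\le\theta\le1$, the optimal ratio of exact online strategies with defect at most $\theta$ is*

$$\Theta\Big(\frac1{\sqrt\theta}+\frac L{\ln(2+\sqrt\theta L)}\Big).$$

## 7. COMPARISON

The strategy GIH Charging of [8] either continues the trend or redraws the charge from one of $B\ge2$ bins of equal GIH probability. Given the past, each draw has density at most $Bk/2$. Its pseudocode leaves open what happens when no bin is admissible. The following statement covers every feasible completion that keeps this density bound, whether it is exact or not.

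**Theorem 6.** *Suppose that a strategy draws $b(2)$ and, at each $t\ge3$, decides from the past and $d(t)$ whether to continue the trend or to draw $b(t)$. Suppose that each draw has density at most $D$ given the past. Then, on a constant profile,*

$$\mathbb EN\ge\frac{T-1}{1+4D(3+\ln C)}-1.$$

*Hence its ratio is $\Omega\big(C/(D\ln C)\big)$.*

The reason is that a redraw usually creates a steep slope, which soon forces the next redraw. On a constant profile, Layered Charging makes at most $12T/C$ trend changes in expectation, for every $\theta$. Table 1 summarizes the ratios.

| Strategy | Defect | Ratio |
|---|---|---|
| GIH Charging [8], fixed $B$ | not analyzed | $\Omega(C/\ln C)$ |
| Any exact strategy, even offline | $0$ | $\Omega(C^{1/3})$ |
| Best exact online strategy | $C^{-2/3}$ | $\Theta(C^{1/3})$ |
| Best exact online strategy, $H\ge C$ | fixed $\theta>0$ | $\Theta(\ln C/\ln\ln C)$ |
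| Best exact online strategy, fixed $H$ | $\theta\ge C^{-2/3}$ | $\Theta(\theta^{-1/2})$ |

*Table 1: Ratios for large $C$. Here constants may also depend on the quantities marked as fixed.*

## 8. CONCLUSIONS

We have quantified the conflict between exact GIH noise, confusability of window totals and trend preservation. For $\theta\ge C^{-2/3}$, the bounds match up to constant factors.

For smaller $\theta$, the optimal ratio lies between $\Omega(C^{1/3})$ and $O(\min(\theta^{-1/2},C))$. The bound $O(C)$ follows from Theorem 1 and $N\le T$, since Lemma 1 with $g=f$ and $e=0$ gives an exact strategy with defect zero. Closing this gap is open.

Like the formal guarantees in [8], ours concern one interval or one feature at a time. They do not protect against an observer who analyzes the whole series. In particular, the reports of Layered Charging can reveal its target slopes, and Corollary 1 shows that some exposure is inherent in the requirements. We have not optimized constants or run experiments.

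## APPENDIX

### A. PROOF OF LEMMA 1

Define two densities for a pair of a level $v$ and a charge $y$:

$$\pi^\pm(v,y)=\frac{g(y)}{Q-|y|}\;\mathbf 1\big[v\in[0,Q],\ v\pm y\in[0,Q]\big].$$

Under both, $y$ has density $g$. Since $g$ is symmetric, $\pi^+(v,y)=\pi^-(v,-y)$. Hence they also have the same marginal in $v$.

We maintain the invariant $(c(t-1),b(t))\sim\pi^+$, and we start by drawing $(c(0),b(1))$ from $\pi^+$. The invariant implies that $b(t)\sim g$, that $c(t)\in[0,Q]$, and that $(c(t),b(t))\sim\pi^-$.

At time $t\ge2$, let $v=c(t-1)$ and propose $y=b(t-1)-e(t)$. This pair has density $\tilde\pi(v,y)=\pi^-(v,y+e(t))$. Accept the proposal with probability $\min(1,\pi^+(v,y)/\tilde\pi(v,y))$. Otherwise, draw $b(t)$ with density proportional to $(\pi^+(v,\cdot)-\tilde\pi(v,\cdot))_+$.

For each $v$, the functions $\pi^+(v,\cdot)$ and $\tilde\pi(v,\cdot)$ have the same integral. So this step restores the invariant, and it rejects with probability $\mathrm{TV}(\tilde\pi,\pi^+)$.

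Let $U$ be uniform on $[0,Q]$. Under $\pi^\pm$ and given $y$, the level is uniform on a subinterval of length $Q-|y|$. Thus $\mathrm{TV}(\pi^\pm,U\otimes g)\le h/Q$. The triangle inequality gives

$$\mathrm{TV}(\tilde\pi,\pi^+)\le 2h/Q+|e(t)|V(g)/2.\qquad\square$$

### B. PROOF OF THEOREM 1

**Upper bound.** Take an optimal partition for $\Phi(d)$, and let $s$ be the optimal slope on each piece. Apply Lemma 1 with $g=f$ and $Q=C$. By (1),

$$\mathbb EN\le\frac{4T}C+k\sum_t|e(t)|+|\mathcal P|\le4k\,\Psi(d).$$

**Bounding $\Phi$.** Fix an exact strategy, and let $q_t$ be the probability of a trend change at $t$. From left to right, divide $\{2,\dots,T\}$ into maximal intervals $[u,v]$ with $q_{u+1}+\dots+q_v\le1/2$. For each interval but the last, $q_{u+1}+\dots+q_{v+1}>1/2$. These sums use disjoint indices, so there are at most $2\mathbb EN+1$ intervals.

Fix one interval, and let $n$ count the trend changes at $u+1,\dots,v$. Since $\mathbb En\le1/2$, the event $n=0$ has positive probability. Hence there is a fixed affine function $\lambda$ with $|\lambda-d|\le1$ on $[u-1,v]$.

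On this range, $x-\lambda$ is almost surely bounded by 2 in absolute value. It consists of $n+1$ affine pieces with shared endpoints, so $\sum_{t=u}^v|\nabla(x-\lambda)(t)|\le4(n+1)$. Exactness gives $\mathbb Ex=d$. By Jensen's inequality,

$$\omega([u,v])\le\sum_{t=u}^v|\nabla(d-\lambda)(t)|\le4(\mathbb En+1)\le6.$$

Thus $\Phi(d)\le7(2\mathbb EN+1)$.

**Bounding $T/C$.** Choose an odd $\ell\in[2kC,2kC+2]$, so that $\ell\le3kC$. Consider a window of length $\ell$ with midpoint $t_0$. If $x$ is affine on it, then $b(t_0)=\bar b+\bar d-d(t_0)$, where bars denote window means.

Since $|\bar b|\le C/\ell$, this confines $b(t_0)$ to a fixed interval of length $2C/\ell$. That event has probability at most $kC/\ell\le1/2$. Summing over disjoint windows gives $\mathbb EN\ge(T/\ell-1)/2$. Hence $T/C\le3k(2\mathbb EN+1)$. Adding the two bounds proves the claim. $\square$

### C. PROOF OF LEMMA 2 AND COROLLARY 1

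Let $t_0$ be the midpoint of $W$, and let $\nu=\int y^2f(y)\,dy$. Exactness gives

$$\mathbb E_d\,\mathrm{sp}_W(b)=\nu-\mathbb E_d\bar b^2.$$

The profiles $d$ and $\bar d$ have the same total on $W$. So the distributions of $\bar b$ under them are within $\mathrm{TV}$ distance $\theta$. Since $\bar b^2\in[0,1]$,

$$\mathbb E_d\,\mathrm{sp}_W(b)\le\theta+\nu-\mathbb E_{\bar d}\bar b^2=\theta+\mathbb E_{\bar d}\big[b(t_0)^2-\bar b^2\big].$$

Under a constant profile, $b$ is affine whenever $x$ is, and then $\bar b=b(t_0)$. In all other outcomes, the bracket is at most 1. This proves the lemma.

For the corollary, take $W=\{t-2,t-1,t\}$. Then $x$ fails to be affine on $W$ exactly when the trend changes at $t$. Moreover, $(\nabla x(t)-\nabla d(t))^2=(b(t)-b(t-1))^2\le6\,\mathrm{sp}_W(b)$. $\square$

### D. PROOF OF THEOREM 2

Divide time into $T/3$ consecutive triples. On each triple $W$, the profile has the same total as the constant profile 1.

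If $x$ is affine on $W$, the three charges $y_1,y_2,y_3$ satisfy $y_1-2y_2+y_3=-6\eta$. The Cauchy–Schwarz inequality then gives $36\eta^2\le6\sum_i(y_i-\bar b)^2$, that is, $\mathrm{sp}_W(b)\ge2\eta^2$.

Each triple on which $x$ is not affine contains a trend change. Summing Lemma 2 over all triples therefore yields

$$2\eta^2\,(T/3-T\rho_\eta)\le\theta T/3+T\rho_0,$$

which is the stated inequality.

Now let the strategy have ratio $\Gamma$, and put $G=4k\Gamma$. We have $\Gamma\ge1$, because $\mathrm{OPT}$ is unbounded. The profile satisfies $\Phi\le1+2\eta T$. By Theorem 1, as $T\to\infty$,

$$\rho_0\le G/C+o(1),\qquad\rho_\eta\le2\eta G+G/C+o(1).$$

If $G>C/12$, we are done. Otherwise, choose $\eta=1/(24G)$. Then $\rho_\eta\le1/6+o(1)$, and therefore

$$\frac1{576\,G^2}\le\theta+\frac{3G}C.$$

One of the two terms on the right is at least half of the left side. Hence $G=\Omega(\min(\theta^{-1/2},C^{1/3}))$. $\square$

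### E. PROOF OF THEOREM 3

Again let $G=4k\Gamma\ge1$, so that $\mathbb E_dN\le G\,\Psi(d)+\beta$. We may assume that $L$ exceeds a large absolute constant and that $G\le L$, since the claim is immediate otherwise.

Put $w=\max(\sqrt\theta,1/L)$, and let $K$ be the smallest odd integer with $K\ge2+wL$. Set

$$M=\Big\lfloor\frac L{2\ln K}\Big\rfloor,\qquad R=\sum_{j=1}^MK^j\le2e^{L/2}.$$

We have $3\le K\le5+\sqrt\theta L$. For large $L$, the bounds $C,H\ge e^L$ give

$$M\ge\frac L{4\ln K},\qquad4R\le\frac H2,\qquad\frac{GR}C\le\frac1{L^2}\le w^2.\tag{2}$$

**A random profile.** The profile consists of $n$ independent rounds of length $R$. Each round has $M$ phases, and phase $j$ has length $K^j$. With independent uniform signs $\epsilon_i$, phase $j$ has slope

$$s_j=8w\sum_{i\le j}\epsilon_iK^{-i}.$$

Within a round, $d(t)$ equals $H/2$ plus the sum of the slopes of all time intervals of that round up to $t$. Since $|s_j|\le4$, (2) shows that $d(t)\in[0,H]$.

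**The benchmark.** Partition each round into its first index and the rest, and use slope $s_M$ on the rest. We have $|s_j-s_M|\le16wK^{-j-1}$. So the residual of a round is at most $16wM/K\le16$. Since $R\le C$, we obtain $\Psi(d)\le19n$ for every choice of signs.

**One phase.** Let $W$ be any phase other than the very first, and let $\ell$ be its length. Fix the randomness of the strategy and all signs except the one introduced in $W$. Compare the two runs, marked $+$ and $-$, that result from the two values of this sign.

The strategy is online, so the reports agree before $W$. If neither run has a trend change in $W$, they also agree on $W$. In that case, $b^+-b^-=d^--d^+$ is an arithmetic progression on $W$ with step of absolute value $16w/\ell$. As $\ell\ge3$,

$$2\,\mathrm{sp}_W(b^+)+2\,\mathrm{sp}_W(b^-)\ge\mathrm{sp}_W(b^+-b^-)=\Big(\frac{16w}\ell\Big)^2\frac{\ell^2-1}{12}\ge16w^2.$$

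Averaging over the two runs and over everything that was fixed gives

$$\Pr(\text{trend change in }W)+\frac{\mathbb E\,\mathrm{sp}_W(b)}{8w^2}\ge\frac12.\tag{3}$$

**All phases.** Fix $j$. The mean of $d$ on phase $j$ has the same distribution in every round. Under any constant profile, the expected number of rounds in which $x$ is not affine on phase $j$ is at most $\mathbb EN\le G(1+nR/C)+\beta$. We apply Lemma 2, average over the value of the mean, and sum over $j$. This gives

$$\sum_W\mathbb E\,\mathrm{sp}_W(b)\le nM\theta+M\big(G+GnR/C+\beta\big).$$

Now sum (3) over the phases and use $\mathbb EN\le19Gn+\beta$. Dividing by $nM$ and letting $n\to\infty$ yields

$$\frac{19G}M\ge\frac12-\frac{\theta+GR/C}{8w^2}\ge\frac14.$$

Thus $G\ge M/76=\Omega\big(L/\ln(2+\sqrt\theta L)\big)$. $\square$

### F. PROOF OF LEMMA 3

From left to right, divide $\{2,\dots,T\}$ into maximal intervals $I$ with $\omega(I)\le1$ and $|I|\le C$. We call them *epochs*. On seeing $d(t)$, the rule can tell whether $t$ starts a new epoch.

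**There are at most $2\Psi(d)$ epochs.** At most $2T/C$ epochs have length $\lfloor C\rfloor$. Consider any other epoch $I$ except the last, and let $I^+$ be $I$ together with the next index. Then $\omega(I^+)>1$.

Let $\mathcal P$ be optimal for $\Phi(d)$. Different sets $I^+$ share no pair of consecutive indices, so at most $|\mathcal P|-1$ of them meet two pieces of $\mathcal P$. Each remaining set $I^+$ lies in one piece and has residual greater than 1 with respect to that piece's optimal slope. Each index lies in at most two sets $I^+$, so at most $2\sum_{I'\in\mathcal P}\omega(I')$ sets remain. Including the last epoch, the total is at most $2T/C+2\Phi(d)$.

**The rule within an epoch $I$.** The initial block $I_0$ ends at the first index where the running sum of $|\nabla d|$ in the epoch exceeds 2. At that index, set $s(t)=\nabla d(t)$. Before it, set $s(t)=0$. If there is no such index, then $I_0=I$ and $s=0$ throughout.

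The following blocks $I_1,I_2,\dots$ have lengths $K^i|I_0|$, and the last one is cut off when the epoch ends. On $I_i$, let $s$ be a median $\mu_i$ of $\nabla d$ over $I_{i-1}$.

**Residual.** Let $s^*$ attain $\omega(I)$, and put $\omega_i=\sum_{I_i}|\nabla d-s^*|$. Then $\sum_i\omega_i\le1$. A median minimizes the sum of absolute deviations, so $|I_{i-1}|\,|\mu_i-s^*|\le2\omega_{i-1}$. The residual on $I_i$ is therefore at most $\omega_i+2K\omega_{i-1}$. The residual on $I_0$ is at most 2. The epoch contributes at most $3+2K$.

**Slope changes.** If $I_0\ne I$, then $|I_0|\,|s^*|>2-1=1$. On the other hand,

$$|I|\,|s^*|\le\Big|\sum_I\nabla d\Big|+1\le H+1.$$

Hence $|I|/|I_0|\le\min(C,H+1)\le2e^L$. A block $I_i$ with $i\ge1$ is nonempty only if $K^{i-1}|I_0|\le|I|$, which implies $i\le2+L/\ln K$. So $s$ has at most $4+L/\ln K$ constant stretches per epoch. $\square$

### G. PROOF OF LEMMA 4

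Let $\varphi$ be the density of a sum of five independent uniform variables on $[0,1]$. It is the cardinal B-spline of order five. It is unimodal, bounded by 1 and symmetric on its support $[0,5]$. It satisfies [1]

$$\sum_{i\in\mathbb Z}\varphi(y-i)=1,\qquad\varphi(y)=\frac1{16}\sum_{i=0}^5\binom5i\varphi(2y-i).$$

Put $F_2=0$ and, for $j\ge3$,

$$F_j(y)=\sum_{i=0}^{2^j-5}\varphi(2^jy-i).$$

Each $F_j$ is supported in $[0,1]$ and has integral $1-2^{2-j}$.

The second identity expresses $F_{j-1}$ as a combination of the summands of $F_j$. The coefficients are symmetric under $i\mapsto2^j-5-i$. They lie in $[0,1]$, because the coefficients $\binom5i$ sum to 16 over even $i$ and over odd $i$. Hence $F_j-F_{j-1}$ is a symmetric nonnegative combination of these summands, with integral $p_j$.

By the first identity, the remainder $\mathbf 1_{[0,1]}-F_J$ is a sum of eight splines restricted to $[0,1]$. It is nonnegative and symmetric, with integral $p_*$ and variation at most 16.

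Now map $[0,1]$ affinely onto $[-1/k,1/k]$, which multiplies densities by $k/2$. After normalization, a summand of $F_j$ becomes the density of a constant plus five independent uniform variables on $[-h_j,h_j]$. This constant has absolute value at most $1/k-5h_j$. The remainder has variation at most $8k$.

Finally, add the other $k-1$ uniform summands of the GIH distribution. Together with the random constant, they form $Y_j$. They do not increase the variation of the remainder. $\square$

### H. PROOF OF THEOREM 4

**Feasibility.** Mode $*$ is feasible by Lemma 1. In mode $j$, we keep a separate level for each layer:

- The level $c_1$ starts at $r\max(0,Y+Z)$ and stays in $[0,r|Y+Z|]$.
- The level $c_2$ satisfies $c_2(ir)=r(\xi_i+2h)$ for $i\ge0$ and is affine in between. It stays in $[0,4hr]$.
- The level $c_3$ comes from Lemma 1 and stays in $[0,rh/m]$.

Since $|Y|\le1-5h$ and $|Z|\le h-h/m$, the sum of these levels lies in $[0,r]\subseteq[0,C]$. The initial levels do not depend on the profile, and all steps are online.

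**Exactness.** By symmetry, $b_1(t)$ is distributed as $Y+Z$. The variable $b_2(t)$ is a sum of four independent uniform variables on $[-h,h]$, and $Z+b_3(t)$ is a fifth. Thus $b(t)$ has density $f_j$ in mode $j$. By Lemma 4, it has density $f$ overall.

**Trend changes.** In mode $j$, a miss occurs only if $t\equiv1\pmod r$ or if $b_3$ misses. The density of $b_3(t)$ has variation $m_j/h_j$, and $p_j/h_j=4k$. We apply Lemma 1, average over the modes and use (1). This gives

$$\mathbb EN\le\frac{6T}r+\Big(8k+4k\sum_{j=3}^Jm_j\Big)\sum_t|e(t)|+\#\{t:s(t)\ne s(t-1)\}.$$

On a constant profile, $s=e=0$, and the bound is at most $12T/C$. In general, $\sum_jm_j\le J+O(\theta^{-1/2})=O(\theta^{-1/2})$. Lemma 3 then yields

$$\mathbb EN=O\Big(\frac K{\sqrt\theta}+\frac L{\ln K}\Big)\,\Psi(d).$$

Let $q=2+\sqrt\theta L$. Then $\ln K\ge\frac12\ln q$ and $K\le2\sqrt q\le2q/\ln q$. So the factor in front of $\Psi(d)$ is $O(\theta^{-1/2}+L/\ln q)$. Theorem 1 gives the stated ratio.

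**Smoothness of window totals.** Fix mode $j$ and a window $W=\{u+1,\dots,v\}$ of length $\ell$. Put $\lambda=\min(\ell,r)$. Let $S_1,S_2,S_3$ be the totals of the three layers on $W$. They are independent, and only $S_3$ depends on the profile. By Lemma 1,

$$\mathbb ES_3=0,\qquad|S_3|\le\lambda h/m.\tag{4}$$

With $\Lambda(y)=(1-|y|)_+$, linear interpolation gives

$$S_2=r\sum_i\alpha_i\xi_i,\qquad\alpha_i=\Lambda(v/r-i)-\Lambda(u/r-i).$$

We claim that $r|\alpha_i|\ge\lambda/2$ for some $i$. There are two cases.

- If $\lfloor v/r\rfloor\ge\lfloor u/r\rfloor+2$, the two interpolations use disjoint indices. Then some $|\alpha_i|\ge1/2$.
- Otherwise, $\alpha$ is supported on three consecutive indices $i_0-1,i_0,i_0+1$. The identities $\sum_i\alpha_i=0$ and $\sum_ii\alpha_i=\ell/r$ give $\alpha_{i_0+1}-\alpha_{i_0-1}=\ell/r$.

This proves the claim. Hence $S_2$ has an independent summand $X$ with triangular density $\psi(y)=(A-|y|)_+/A^2$, where $A\ge h\lambda$. We have $V(\psi)=2/A$ and $V(\psi')=4/A^2$. For every real $y$,

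$$\big\|\psi(\cdot-y)-\psi+y\psi'\big\|_1\le\int_0^{|y|}\zeta\,V(\psi')\,d\zeta=\frac{2y^2}{A^2}.$$

Set $y=S_3$ and take expectations. By (4), the linear term vanishes, and

$$\mathrm{TV}(X+S_3,X)\le\frac{\mathbb ES_3^2}{A^2}\le\frac1{m^2}.$$

Also, $\mathrm{TV}(X+\Delta,X)\le|\Delta|/(h\lambda)$ for every constant $\Delta$.

**Confusability.** Let the totals of $d$ and $d'$ on $W$ differ by $\Delta$, with $|\Delta|=z\min(\ell,C)\le2z\lambda$. The remaining summands of $S_1+S_2$ are independent of $X$ and $S_3$, and their distribution is the same for both profiles. Adding them cannot increase the $\mathrm{TV}$ distance. So in mode $j$, the two reported totals are within distance $2/m_j^2+\min(1,2z/h_j)$. In mode $*$, we use the trivial bound 1. Mixing over the modes gives

$$1-\sigma_W(d,d')\le p_*+\sum_{j=3}^J\frac{2p_j}{m_j^2}+4\sum_{j\ge3}\min(2^{-j},2kz).$$

The first term is at most $\theta/2$. The second is at most $\frac{8\theta}{25}\sum_{j\ge3}2^{-j/2}<\theta/2$. The third vanishes for $z=0$, which proves the bound on the defect. For $z>0$, it is $O(z\ln(2+1/z))$. $\square$

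### I. PROOF OF THEOREM 6

Condition on a past that leads to a draw at time $t\ge2$, and put $v=b(t)-b(t-1)$. Suppose that the trend is then continued for $n$ steps. Since the profile is constant, $b(t+i)=b(t)+iv$ for $i\le n$. The bounds on the charges and on the level imply

$$|v|\le\frac2n,\qquad\Big|n\,b(t)+\frac{n(n+1)}2\,v\Big|\le C.$$

Given the past, these conditions confine $b(t)$ to intervals of length at most $4/n$ and $4C/n^2$, respectively. So the expected number of continuation steps after the draw is at most

$$4D\sum_{n\ge1}\min\Big(\frac1n,\frac C{n^2}\Big)\le4D(3+\ln C).$$

Each of the times $2,\dots,T$ is a draw or a continuation step after a draw. Whether $t$ is a draw is determined by the past. Summing over $t$, we obtain

$$T-1\le\mathbb E[\#\text{draws}]\cdot\big(1+4D(3+\ln C)\big).$$

A draw at $t\ge3$ has a density, so it is almost surely a trend change. This proves the bound on $\mathbb EN$. The bound on the ratio follows from $\mathrm{OPT}\le4k(1+T/C)$ and $D\ge1/2$. $\square$
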